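\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\UCL}{\operatorname{UCL}}
\newcommand{\LCL}{\operatorname{LCL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\hW}{\widehat W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
  \Large OPTIMAL BUFFER STRATEGIES FOR THE\\ BINARY CONTROL CHART
\end{center}
\begin{center}
  Claude. Autonomous unpublished manuscript
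\end{center}

\begin{abstract}
The binary control chart of Rafaj\l owicz and Steland counts the positive
observations in a buffer whose length follows a strategy fixed in advance. We
determine how much can be gained from the choice of that strategy. The signs are
independent, the upward jump is fixed, the in-control average run length
$\gamma$ tends to infinity, and we study the excess of Pollak's conditional delay
over its optimal first-order term. For a known jump, the smallest excess over all
deterministic strategies and control limits is asymptotic to an explicit constant
times $(\log\gamma)^{1/4}$. For an unknown jump the order is $(\log\gamma)^{1/2}$.
An integral inequality with the sharp constant $27/25$ then characterizes the
continuous excess profiles attainable on average over intervals of jump sizes,
and these profiles are attained pointwise up to the factor $9/5$. Every
non-decreasing strategy has an excess of order at least
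$(\log\gamma\,\log\log\gamma)^{1/2}$. Hence a single oscillating buffer, which
does not know the jump, is eventually faster at each fixed jump than every
constant or growing buffer tuned to that jump. The constants come from a planar
extremal problem solved by an L-shaped tile.
\end{abstract}

\section{Introduction}

Moving sums are among the oldest tools for detecting a change in the mean. Run
length properties for a fixed window have been studied by \citet{Lai74} and
\citet{NZ18}, among many others. If the in-control average run length (ARL) must
be at least $\gamma$, the best detection delay among all stopping rules is
$I^{-1}\log\gamma+O(1)$, where $I$ is the Kullback--Leibler information of the
change; see \citet{Lorden71}, \citet{Pollak85} and the monograph of
\citet{TNB14}. \citet{Lai95} showed that a moving average attains the leading
term if its window is tuned to the jump. For an unknown jump one usually inspects
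many windows after each observation. Geometric families of windows were proposed
by \citet{Lai95}, and \citet{Moen25} obtains delays of near-optimal order from a
time-varying grid of logarithmically many windows. Alternatively, one may give up
moving sums and use a recursion with an estimated parameter, as in \citet{LP08}
and \citet{XMX23}.

\citet{RS10}, motivated by real-time image analysis, proposed a chart which
inspects just one window of signs, the \emph{buffer}, per observation. A special
feature of their work is that the buffer length may vary with time according to a
\emph{strategy}. They treat constant and growing buffers, and use a functional
central limit theorem to explain the gain over the classic $N\,p$ chart for small
jumps. Their simulations also show that the best constant length depends on the
jump, and they do not expect one chart to be good for all jumps.

The aim of this article is to find the best strategies and to show where the
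improvement ends. We consider independent signs, a fixed upward jump and
$\gamma\to\infty$, and we allow arbitrary deterministic sequences of buffer
lengths and control limits. With $L=\log\gamma$, the smallest possible excess of
the delay over $L/I$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}\hline
Strategies & Jump & Smallest excess delay\\ \hline
all & known & $\sim C\,L^{1/4}$, with $C$ explicit (Theorem~\ref{Known})\\ \hline
all & unknown, in a compact interval & of order $L^{1/2}$ (Theorem~\ref{Unknown})\\ \hline
non-decreasing & known & at least of order $(L\log L)^{1/2}$ (Theorem~\ref{Monotone})\\ \hline
\end{tabular}
\end{center}
In the second case we also determine the exact trade-off between jump sizes, for
delays averaged over intervals of jump sizes. In particular, one window per
observation suffices for first-order optimality at all upward jumps at once, and
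the optimal strategies oscillate. We are not aware of earlier second-order
bounds, upper or lower, for the best time-varying window. The lower bounds concern
this class of charts. They do not apply to recursive procedures such as the CUSUM
chart.

The proofs reduce the choice of a strategy to the placement of points in the
plane, and they use several known ideas. The selection of a time block with few
false alarms is due to \citet{Lai98}, and lower bounds for the ARL by positive
dependence go back to \citet{Lai74}. We count corners of stair polygons as in the
work of \citet{Jan10} and \citet{SX15} on coverings by triangles. The constant
$5/\sqrt{27}$ is familiar from mean distances in L-shaped lattice tiles
\citep{WC74}, and the allocation according to a power of a density is that of
quantization theory \citep{Zador82}.

Section~\ref{Model} specifies the model and the class of charts. The results are
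stated and interpreted in Section~\ref{Results}, and Section~\ref{Design} comments
on chart design. All proofs are given in the appendix.

\section{Statistical model and buffer charts}\label{Model}

\subsection{Change-point model}

Let $Z_i$ be the indicator that the $i$th observation is at or above the target
value. Under $\PP_{q,p}$, where $q\in\{0,1,\dots\}$ and $p\in(1/2,1)$, the $Z_i$
are independent with
\[
  \PP_{q,p}(Z_i=1)=\begin{cases}1/2,& i\le q,\\ p,& i>q.\end{cases}
\]
Under $\PP_\infty$ there is no change. Indices $i\le0$ stand for in-control
pre-run data, which our lower bounds permit and our constructions do not use. For
i.i.d.\ errors with a continuous symmetric distribution function $F$, a jump of
height $m$ gives $p=1-F(-m)$. The martingale difference model of \citet{RS10}
with $p_0=1/2$ leads to the same law, because adapted binary variables with
non-random conditional means are independent.

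The log-likelihood ratio of a sign $z$ is $z\log 2p+(1-z)\log2(1-p)$. It has mean
$I$ and variance $\sigma^2$ after the change, and mean $-K$ before it, where
\begin{gather*}
  I(p)=p\log2p+(1-p)\log2(1-p),\qquad K(p)=-\tfrac12\log\{4p(1-p)\},\\
  \sigma^2(p)=p(1-p)\log^2\frac p{1-p}.
\end{gather*}
Our constants are expressed through
\[
  \kappa=\kappa(p)=\frac{K}{I+K}\in(0,1),\qquad v=v(p)=\frac{\sigma}{I^{3/2}} .
\]

\subsection{Buffer charts and their delay}

A \emph{strategy} is a deterministic sequence $M_1,M_2,\dots$ of non-negative
integers. Together with deterministic, possibly infinite, control limits it
defines the \emph{buffer chart}
\[
  S=\min\{n\ge1: J_n\notin[\LCL_n,\UCL_n]\},\qquad J_n=\sum_{i=n-M_n+1}^nZ_i .
\]
Up to a shift of time by one step, this includes the charts of \citet{RS10}. Let
$\calC_\gamma$ be the class of buffer charts with $\E_\infty S\ge\gamma$. Put
$L=\log\gamma$ and $T_p=L/I(p)$, and define the \emph{excess delay}
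\[
  R_S(q,p)=\E_{q,p}(S-q\mid S>q)-T_p .
\]
Suprema over $q$ extend over those $q$ with $\PP_\infty(S>q)>0$. Thus
$T_p+\sup_qR_S(q,p)$ is the criterion of \citet{Pollak85}.

\subsection{Likelihood limits}

For a fixed jump, all our constructions satisfy the natural condition $M_n\le n$
and use the \emph{likelihood limits}: a signal is given at time $n$ if
\begin{equation}\label{Limits}
  J_n>M_n/2\qquad\text{and}\qquad M_n\,I(J_n/M_n)\ge L .
\end{equation}
This is an upper control limit depending only on $M_n$ and $\gamma$. By Chernoff's
bound, \eqref{Limits} has in-control probability at most $1/\gamma$. The
inequality of \citet{Harris60} states that decreasing events of independent binary
variables are positively correlated. The absence of a signal is such an event, so
\begin{equation}\label{Harris}
  \PP_\infty(S>n)\ge(1-1/\gamma)^{n-t}\,\PP_\infty(S>t),\qquad 0\le t\le n .
\end{equation}
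Taking $t=0$ and summing over $n$ shows that $S\in\calC_\gamma$, whatever the
strategy.

\section{Asymptotic results}\label{Results}

Unless stated otherwise, limits are taken as $\gamma\to\infty$, and strategies and
control limits may depend on $\gamma$. We begin with two examples.

\begin{example}
The strategies considered by \citet{RS10} are constant, proportional to $n$, or
piecewise of these forms. All of them are non-decreasing in $n$.
\end{example}

\begin{example}\label{Ruler}
{\sc (A ruler strategy)} Fix integers $T\ge0$ and $r\ge1$. Write
$n=2^{j-1}(2l+1)$ with $j\ge1$ and $l\ge0$, and put
\[
  M_n^{T,r}=\bigl[\,T+2^jr\,\{(l\bmod(2r+1))-r\}\,\bigr]^+ .
\]
At the times of level $j$ the length cycles through a grid of mesh $2^jr$ around
$T$. Take $T=0$, $r=\lceil\sqrt L\rceil$, $M_n=\min(n,M_n^{T,r})$ and the limits
\eqref{Limits}. This chart does not involve $p$, and we show in the appendix that
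\begin{equation}\label{RulerBound}
  \sup_qR_S(q,p)\le\bigl(8+8/I(p)+o(1)\bigr)\sqrt L\qquad\text{for every }p\in(1/2,1).
\end{equation}
\end{example}

Our first theorem identifies the best buffer chart for a known jump to second
order.

\begin{theorem}\label{Known}
For every fixed $p\in(1/2,1)$,
\[
  \inf_{S\in\calC_\gamma}\ \sup_qR_S(q,p)=\bigl(C(p)+o(1)\bigr)L^{1/4},
  \qquad C(p)=5\left(\frac{\pi\kappa^2v^2}{108}\right)^{1/4}.
\]
\end{theorem}

If the jump is unknown, different jumps compete for the one buffer. Let
$\mu(dp)=I'(p)I(p)^{-2}\,dp$, which is Lebesgue measure in the variable $1/I(p)$.

\begin{theorem}\label{Unknown}
Let $\calP\subset(1/2,1)$ be an open interval and let $e:\calP\to(0,\infty)$ be
continuous. The following statements are equivalent.
\begin{itemize}
\item[(i)] There are charts $S_\gamma\in\calC_\gamma$ such that, for every compact
interval $\calJ\subset\calP$,
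\[
  \limsup_{\gamma\to\infty}\ \frac1{\sqrt L}\,\sup_q\int_\calJ R_{S_\gamma}(q,p)\,\mu(dp)
  \le\int_\calJ e(p)\,\mu(dp).
\]
\item[(ii)] $\displaystyle\int_\calP\frac{\kappa(p)}{e(p)^2}\,\mu(dp)\le\frac{27}{25}$.
\end{itemize}
If (ii) holds, the charts in (i) can be chosen such that, in addition,
\begin{equation}\label{Pointwise}
  \sup_qR_{S_\gamma}(q,p)\le\bigl(\tfrac95\,e(p)+o(1)\bigr)\sqrt L
  \qquad\text{locally uniformly in }p\in\calP .
\end{equation}
\end{theorem}

A locally uniform bound $\sup_qR_{S_\gamma}(q,p)\le(e(p)+o(1))\sqrt L$ implies
(i). So (ii) is necessary for such a pointwise bound, and sufficient up to the
factor $9/5$. We do not claim that this factor is the best possible.

\begin{remark}
As $\delta=p-1/2\downarrow0$ we have $\kappa\to1/2$,
$\mu(dp)\sim\delta^{-3}dp$ and $C(p)\sim5(\pi/864)^{1/4}/\delta$. On
$\calP=(1/2,1)$, no multiple of $1/\delta$ is therefore attainable as a profile
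$e$, whereas a large multiple of $\delta^{-1}\log(1/\delta)$ is.
\end{remark}

Neither rate can be reached by a constant or growing buffer.

\begin{theorem}\label{Monotone}
Fix $p\in(1/2,1)$. If the charts $S_\gamma\in\calC_\gamma$ have non-decreasing
strategies and arbitrary control limits, then
\[
  \sup_qR_{S_\gamma}(q,p)\ge\bigl(\kappa v/8-o(1)\bigr)\sqrt{L\log L}.
\]
\end{theorem}

We have not tried to optimize the constant $1/8$. Comparison with
\eqref{RulerBound} shows that, for each $p$ and all large $\gamma$, the chart of
Example~\ref{Ruler} is faster than every chart in $\calC_\gamma$ with a
non-decreasing strategy.

The following informal picture explains the results. Suppose that the
log-likelihood ratio started at the change-point $q$ needs $\nu$ steps to reach
$L$. The ideal buffer is then $(q,q+\nu]$. A buffer which starts too late loses
$I$ per missed observation, and one which starts too early loses $K$ per in-control
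observation. Hence the buffer inspected at time $n$ signals roughly when
\[
  (\kappa M_n,\ n-\kappa M_n)\ \ge\ (\kappa\nu,\ q+(1-\kappa)\nu)
\]
in both coordinates, and the extra delay is the $\ell_1$ distance between these
two points. If $\nu$ is spread over a range of width $H$, the strategy places one
point per unit of time in a strip of width about $H$. The extra delay is then of
order $\sqrt H$. Here $H\asymp\sqrt L$ for a known jump and $H\asymp L$ for an
unknown one.

Finally, we return to the local alternatives of \citet{RS10}, whose limit theorem
assumes that $M_{\lfloor Nt\rfloor}/N$ converges. Without that assumption a single
buffer reproduces the Brownian CUSUM rule, which is exactly minimax in Lorden's
sense for the limit problem \citep{Beibel96,Shiryaev96}.

\begin{proposition}\label{Local}
Fix $\Delta,b>0$ and $\vartheta\in[0,1]$. Let $p=1/2+\Delta/\sqrt N$,
$q=\lfloor N\vartheta\rfloor$, $r=\lceil\sqrt N\rceil$,
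\[
  M_n=\min\{n,\ r\,(n\bmod r)\},\qquad
  \UCL_n=\frac{M_n}2+\frac{\Delta M_n}{2\sqrt N}+b\sqrt N,\qquad \LCL_n=-\infty .
\]
Put $X(t)=B(t)/2+\Delta(t-\vartheta)^+-\Delta t/2$, where $B$ is a standard
Brownian motion, and $\tau=\inf\{t:X(t)-\min_{s\le t}X(s)>b\}$. Then
$\min(S/N,1)$ converges in distribution to $\min(\tau,1)$ as $N\to\infty$.
\end{proposition}

\section{Practical issues of choosing a strategy}\label{Design}

We add some comments on the use of these results.
\begin{itemize}
\item[(i)] If cumulative counts are stored, $J_n$ costs one subtraction for any
strategy. The limits \eqref{Limits} can be tabulated, and they guarantee the
in-control ARL without simulation.
\item[(ii)] For a known jump, the optimal construction uses the lengths with
frequencies proportional to the power $2/3$ of the limiting density of $\nu$. This
is a normal law with mean $T_p$ and variance $\frac32v^2L$. For an unknown jump,
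the lengths near $T_p$ receive the share
$\frac{25}{27}\kappa(p)e(p)^{-2}\mu(dp)$ of the time. Condition (ii) of
Theorem~\ref{Unknown} says that the shares add up to at most one.
\item[(iii)] The results are asymptotic, and we report no simulations. For an
in-control ARL of a few hundred, $L$ is about $6$, and the neglected terms may well
dominate. The limits \eqref{Limits} are also conservative and would need
calibration in that range.
\end{itemize}

\appendix

\section{Proofs of the main results}

\subsection{Preliminaries}

Two regimes are treated together.
\begin{itemize}
\item[(I)] $p$ is fixed, $T=\lceil T_p\rceil$, $H=L^{1/2}$ and $\Lambda=L^{1/3}$.
\item[(II)] $p$ varies in a compact subset of $(1/2,1)$, $T=0$, $H=L$ and
$\Lambda=L^{3/5}$.
\end{itemize}
Put $\eta=\Lambda^{2/3}\log L$, $A=\lceil L^6\rceil$ and
$z_L=\frac12\sqrt{\log L}$. Writing $a\ll b$ for $a=o(b)$, we have in both regimes
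\begin{equation}\label{Scales}
  \sqrt{\Lambda\log L}+\Lambda^{3/2}L^{-1/2}+L^{1/5}\ll\eta\ll\sqrt H,
  \qquad \sqrt{H\log L}\ll\Lambda\ll H .
\end{equation}
Throughout, $L$ is large, $C$ is a generic constant, and all estimates are uniform
in $p$, $q$ and the chart. The standard normal density and distribution function
are $\phi$ and $\Phi$.

\paragraph{Waiting times.}
Given a strategy, a number $\kappa\in(0,1)$ and reals $q\ge0$, $m>0$, we say that
time $n$ \emph{serves} $(q,m)$ if
\[
  0\le\kappa(M_n-m)\le n-q-m .
\]
Let $W_\kappa(q,m)$ be the least value of $n-q-m$ over such $n$, or $\infty$ if
there is none, and let $\hW_\kappa=\min(W_\kappa,\Lambda)$. We omit the index if
$\kappa=\kappa(p)$. The definition gives the following properties.
\begin{itemize}
\item[(W1)] $q+m+W_\kappa(q,m)$ is non-decreasing in each of $q$, $m$ and
$\kappa$. The same holds for $\hW_\kappa$.
\item[(W2)] Replacing $M_n$ by $\min(n,M_n)$ does not increase $W_\kappa$.
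\item[(W3)] Put $x_n=(\kappa M_n,n-\kappa M_n)$ and
$\Psi(q,m)=(\kappa m,q+(1-\kappa)m)$. Then $n$ serves $(q,m)$ if and only if
$x_n\ge\Psi(q,m)$ coordinatewise, and in that case $n-q-m=|x_n-\Psi(q,m)|_1$.
\item[(W4)] Let $\kappa=\kappa(p)$, $s=n-M_n$ and $d=|s-q|$. Put $c=I$ if $s\ge q$
and $c=K$ otherwise. Then $n$ serves $(q,m)$ if and only if $I\,(n-q-m)\ge cd$.
\end{itemize}
For (W4), note that with $y=n-q-m$ the two defining inequalities read $y\ge s-q$
and $Iy\ge K(q-s)$.

For a fixed integer $k\ge1$, call a strategy \emph{$k$-guarded} if $M_n\le n$ and
$M_{kn}=\min(kn,M_n^{T,r})$ for all $n$, where $r=\lceil\sqrt H\rceil$. Given
$m>0$, put $w=2(r+|m-T|/r)$ and take the least $j\ge1$ with $2^jr^2\ge|m-T|$. Then
$2^jr\le w$, and the cycle of level $j$ has period $k2^j(2r+1)\le3kw$. So, before
the truncation at $n$,
\begin{equation}\label{Cycle}
  \text{some fixed length in }[m,m+w]\text{ is used in every time interval of length }3kw .
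\end{equation}
Its first use from time $q+m+w$ on serves $(q,m)$. By (W2), every $k$-guarded
strategy satisfies
\begin{equation}\label{Guard}
  W_\kappa(q,m)\le4kw=8k\,(r+|m-T|/r).
\end{equation}

\paragraph{Typical sequences.}
For an integer interval $(s,n]$ let $\bar Z(s,n]$ be the mean of its signs, and
let $\ell_a(s,n]$ be their log-likelihood ratio for success probability $a$
against $1/2$. If $D$ denotes the binary Kullback--Leibler divergence, then
\begin{equation}\label{GLR}
  G(s,n]:=(n-s)\,I(\bar Z(s,n])=\ell_a(s,n]+(n-s)\,D(\bar Z(s,n]\,\|\,a).
\end{equation}
Given an integer $t_0\in[q-2A,q]$, let $\calE$ be the event that
$(n-s)D(\bar Z(s,n]\,\|\,a)\le14\log L$ holds with $a=1/2$ for all
$(s,n]\subset(t_0,q]$, and with $a=p$ for all $(s,n]\subset(q,q+A]$. By Chernoff's
bound each of these $O(L^{12})$ conditions fails with probability at most
$2L^{-14}$. Hence $\PP_{q,p}(\calE^c)=O(L^{-2})$. On $\calE$, Pinsker's inequality
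gives for all such intervals of length $d$
\begin{align}
  |\ell_p-Id|&\le C\sqrt{d\log L},& G&\le\ell_p+14\log L &&\text{after }q,\label{After}\\
  |\ell_a+K(a)d|&\le C\sqrt{d\log L},& G&\le14\log L &&\text{before }q,\label{Before}
\end{align}
uniformly for $a$ in a compact subset of $(0,1)$.

For a level $h$ with $|h-L|\le13\log L$ define
$\nu=\min\{j\ge1:\ell_p(q,q+j]\ge h\}$. The increments are at most $\log2$, which
also bounds the overshoot. On $\calE$, \eqref{After} yields
$|\nu-T_p|\le C\sqrt{L\log L}$.

\begin{lemma}\label{Passage}
Under $\PP_{q,p}$ we have $\E\nu=T_p+O(\log L)$ and $\E(\nu-T_p)^2=O(L)$.
Moreover, $\nu$ can be coupled with a standard normal variable $\zeta$ such that
$|\nu-T_p-v\sqrt L\,\zeta|\le L^{1/5}$ whenever $|\zeta|\le z_L$.
\end{lemma}

\begin{proof}
The moment bounds follow from Wald's two identities. Since
$\exp(-\ell_p(q,q+j])$ is a martingale in $j$, the walk drops by more than
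$\log L$ after time $\nu$ with probability at most $1/L$. Therefore
\[
  \PP(\ell_p(q,q+j]\ge h)\le\PP(\nu\le j)\le\PP(\ell_p(q,q+j]\ge h-\log L)+1/L .
\]
The Berry--Esseen theorem with $j=\lfloor T_p+v\sqrt Lz\rfloor$ now gives
\[
  \PP(\nu\le T_p+v\sqrt L\,z)=\Phi(z)+O(L^{-1/2}\log L)
\]
for $|z|\le2\sqrt{\log L}$, and by monotonicity for all $z$. Let $\nu$ be the
$\Phi(\zeta)$-quantile of its law. If $|\zeta|\le z_L$, a shift of $\zeta$ by
$\pm L^{1/5}/(v\sqrt L)$ changes $\Phi(\zeta)$ by at least $L^{-3/10-1/8}/C$. This
exceeds the error term above, and the last claim follows.
\end{proof}

\subsection{From delays to waiting times}

Define
\[
  V^\pm(q,p)=\int_{|z|\le z_L}\hW\bigl(q,\ T_p+v\sqrt L\,z\pm\eta\bigr)\,\phi(z)\,dz .
\]

\begin{proposition}\label{Reduction}
\begin{itemize}
\item[(a)] For a $k$-guarded strategy with the likelihood limits,
$R_S(q,p)\le V^+(q,p)+o(\sqrt H)$ for all $q\ge0$.
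\item[(b)] For every $S\in\calC_\gamma$ there is an integer $q_0\ge0$, not
depending on $p$, such that all integers $q\in[q_0,q_0+A]$ satisfy
$\PP_\infty(S>q)>0$ and $R_S(q,p)\ge V^-(q,p)-o(\sqrt H)$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $\psi(m)=m+\hW(q,m)$ is non-decreasing by (W1). On
$\{|\zeta|\le z_L\}$ we compare $\nu\pm\eta/2$ with $T_p+v\sqrt L\zeta\pm\eta$.
Lemma~\ref{Passage} and \eqref{Scales} then give
\begin{align}
  \E\psi(\nu+\eta/2)&\le T_p+V^+(q,p)+O(\eta)+\E\bigl[\hW(q,\nu+\eta/2);\,|\zeta|>z_L\bigr],\label{PsiUp}\\
  \E\psi(\nu-\eta/2)&\ge T_p+V^-(q,p)-O(\eta).\label{PsiLow}
\end{align}

(a) Take $h=L$ and $t_0=\max(q-A,0)$. On $\calE$, \eqref{Guard} shows that
$W(q,\nu+\eta/2)\le C\sqrt{H\log L}\le\Lambda$. Let $n$ attain this waiting time,
put $y=n-q-\nu\le2\Lambda$, and use the notation of (W4). Then
$I(y-\eta/2)\ge cd$, so $d\le C\Lambda$ and $s\ge t_0$. By \eqref{After} and
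\eqref{Before},
\[
  \ell_p(s,n]\ge L+Iy-cd-C\sqrt{\Lambda\log L}\ge L .
\]
This implies \eqref{Limits}. Hence $S-q\le\psi(\nu+\eta/2)$ on $\calE$.

The event $\calE$ is independent of $\{S>t_0\}$, so \eqref{Harris} gives
\[
  \PP_{q,p}(\calE^c\mid S>q)\le(1-1/\gamma)^{-A}\,\PP_{q,p}(\calE^c)=O(L^{-2}).
\]
By \eqref{Cycle} with $m=2T_p$ and $w=o(L)$, each time interval of length $3T_p$
after $q$ contains a whole inspected buffer of length at least $2T_p$. Such a buffer
has $\ell_p\ge L$ with probability at least $1/2$. Disjoint intervals are
independent, so $\E_{q,p}((S-q)^2\mid S>q)=O(L^2)$. By the Cauchy--Schwarz
inequality, $\calE^c$ contributes $O(1)$ to the conditional delay. As $\nu$ is
independent of $\{S>q\}$, we obtain
$\E_{q,p}(S-q\mid S>q)\le\E\psi(\nu+\eta/2)+O(1)$. Finally, \eqref{Guard} and
Lemma~\ref{Passage} give $\E\hW(q,\nu+\eta/2)^2=O(H)$, so the last term in
\eqref{PsiUp} is $o(\sqrt H)$.

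(b) \emph{Step 1: a block with few false alarms.} There is a multiple $t_0\ge0$ of
$3A$ with $\PP_\infty(S>t_0)>0$ and
\begin{equation}\label{Block}
  \PP_\infty(S\le t_0+3A\mid S>t_0)\le3A/\gamma ,
\end{equation}
for otherwise $\E_\infty S\le3A\sum_{j\ge0}\PP_\infty(S>3Aj)<\gamma$. Put
$q_0=t_0+A$, fix $q\in[q_0,q_0+A]$, and let $n_1=\lceil2T_p\rceil$ and
$h=L-2\log(3A+1)$. In the rest of the proof we condition on $\{S>t_0\}$, which does
not affect the signs after $t_0$. A buffer $(s,n]$, $s=n-M_n$, with
$q<n\le q+n_1$ is called \emph{long} if $s<t_0$, and \emph{short} otherwise. It
\emph{signals} if $J_n\notin[\LCL_n,\UCL_n]$.

\emph{Step 2: long buffers.} Couple $\PP_{q,p}$ and $\PP_\infty$ so that the signs
agree up to time $q$. The two counts of a long buffer then differ by at most
$n_1$. Every long buffer contains $(t_0,q_0]$, so its in-control count is
$U+J_n'$, where $U=\sum_{t_0<i\le q_0}Z_i$ is independent of all the $J_n'$. Let
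$Y$ be the minimum of $\UCL_n-J_n'$ over the long buffers. Under $\PP_{q,p}$, some
long buffer exceeds its upper limit with probability at most
\[
  \PP(U+n_1>Y)\le\PP(U>Y)+n_1\max_j\PP(U=j)\le3A/\gamma+n_1A^{-1/2}=O(L^{-2}),
\]
where we used \eqref{Block}. Lower limits are handled in the same way.

\emph{Step 3: short buffers.} If the value $j$ makes a short buffer signal, then
$\PP_\infty(J_n=j)\le3A/\gamma$ by \eqref{Block}. In particular $M_n\ge1$. Since
$\binom Mj2^{-M}\ge(M+1)^{-1}e^{-MI(j/M)}$ and $M_n\le3A$, a short buffer can
signal only if $G(s,n]\ge h$.

Suppose that $\calE$ occurs and that a short buffer with $y=n-q-\nu\le\Lambda$
signals. We claim that $n$ serves $(q,\nu-\eta/2)$. By \eqref{After},
\begin{equation}\label{End}
  \ell_p(q,n]\le h+\log2+Iy+C\sqrt{|y|\log L}\le h+C\Lambda .
\end{equation}
Let $c$ and $d$ be as in (W4).

Case 1: $s\ge q$. Then \eqref{After} gives
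\[
  h\le\ell_p(s,n]+14\log L\le\ell_p(q,n]-Id+C\sqrt{d\log L}+14\log L .
\]

Case 2: $s<q$. Put $a=\bar Z(s,n]$ and $b=\bar Z(q,n]$. By \eqref{GLR},
\begin{equation}\label{Split}
  h\le G(s,n]=\ell_a(s,q]+G(q,n]-(n-q)D(b\,\|\,a).
\end{equation}
Here $\ell_a(s,q]\le G(s,q]\le14\log L$, and $G(q,n]\le h+C\Lambda$ by
\eqref{After} and \eqref{End}. It follows that $(n-q)D(b\,\|\,a)\le C\Lambda$ and
$G(q,n]\ge h-14\log L$. The latter forces $n-q\ge L$, because $I(b)\le\log2$.
Pinsker's inequality yields $|a-b|\le C\sqrt{\Lambda/L}$, and on $\calE$ also
$|b-p|\le C\sqrt{L^{-1}\log L}$. Thus $|K(a)-K(p)|\le C\sqrt{\Lambda/L}$, and
\eqref{Split}, \eqref{After} and \eqref{Before} give
\[
  h\le\ell_p(q,n]-Kd+Cd\sqrt{\Lambda/L}+C\sqrt{d\log L}+14\log L .
\]

In both cases we conclude from \eqref{End} that
\begin{equation}\label{Cone}
  cd\le Iy+C\bigl(\sqrt{|y|\log L}+\sqrt{d\log L}+d\sqrt{\Lambda/L}+\log L\bigr).
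\end{equation}
Since $\sqrt{x\log L}\le\ve x+\ve^{-1}\log L$ for all $\ve>0$, this implies
$cd/2\le Iy+I|y|/2+C\log L$. Hence $y\ge-C\log L$ and $d\le C\Lambda$. By
\eqref{Scales} the error term in \eqref{Cone} is then $o(\eta)$, so
$I(y+\eta/2)\ge cd$. The claim follows from (W4).

\emph{Step 4: conclusion.} Outside an event of probability $O(L^{-2})$, we have
$S>q$, the event $\calE$ occurs, and no long buffer signals. Then
$\nu+\Lambda\le n_1$, and Step~3 gives $S-q\ge\psi(\nu-\eta/2)$. Since
$\E\psi(\nu-\eta/2)^2=O(L^2)$, the Cauchy--Schwarz inequality yields
\[
  \E_{q,p}(S-q\mid S>q)\ge\E_{q,p}\bigl((S-q)^+\mid S>t_0\bigr)\ge\E\psi(\nu-\eta/2)-O(1).
\]
Now apply \eqref{PsiLow}.
\end{proof}

Part (a) in regime (II) with $k=1$, combined with \eqref{Guard}, proves
\eqref{RulerBound}.

\subsection{The planar problem}

Put $c_*=5/\sqrt{27}$. Inequalities between points of $\R^2$, strict or not, are
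meant to hold in both coordinates.

\begin{lemma}\label{Stairs}
Let $\calR$ be an axis-parallel rectangle and $X\subset\R^2$ a set of $N$ points,
one of which is the upper right corner of $\calR$. For $z\in\calR$ put
$w(z)=\min\{|x-z|_1:x\in X,\ x\ge z\}$. Then
\[
  \int_\calR w(z)\,dz\ge c_*\,|\calR|^{3/2}N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\calR=(0,a]\times(0,b]$. Replace each point by its coordinatewise minimum with
$(a,b)$ and remove duplicates. This increases neither $w$ nor $N$. Number the
points $x^1,\dots,x^N=(a,b)$ by increasing coordinate sum. Put $U_0=\calR$,
\[
  Q_i=\{z\in U_{i-1}:z\le x^i\},\qquad U_i=U_{i-1}\setminus Q_i .
\]
The cells $Q_i$ partition $\calR$, and $w(z)=|x^i-z|_1$ on $Q_i$.

Each $U_i$ is a union of sets $\{z\in\calR:z>u\}$, where $u$ runs through a finite
list of corners. For $U_0$ the list consists of the origin. Suppose that $r_i$
corners of $U_{i-1}$ satisfy $u<x^i$. Then $Q_i$ is a union of $r_i$ rectangles with
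common upper right vertex $x^i$. If $r_i\ge1$, a list for $U_i$ is obtained by
replacing these corners by $(x^i_1,\min u_2)$ and $(\min u_1,x^i_2)$, the minima
being taken over the removed corners. So each of the first $N-1$ steps creates at
most two corners, and $\sum_ir_i\le1+2(N-1)\le2N$.

Fix $\theta>0$. The map $z\mapsto(x^i-z)/\theta$ carries $Q_i$ onto the region
under a non-increasing step function $\varphi\ge0$ on $[0,\infty)$ with at most
$r_i$ positive values. Hence
\begin{align*}
  \int_{Q_i}(\theta-w)&=\frac{\theta^3}2\int_0^\infty\bigl\{(1-t)^2-(1-t-\varphi(t))^2\bigr\}\,dt\\
  &\le\frac{\theta^3}6-\frac{\theta^3}2\int_0^1(1-t-\varphi(t))^2\,dt ,
\end{align*}
since the first integrand is non-positive for $t>1$. An interval of length $l$ on
which $\varphi$ is constant contributes at least $\frac23(l/2)^3$ to the last
integral. The final interval, of length $l_0\ge0$, on which $\varphi=0$ contributes
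$\frac13l_0^3$. The integral is therefore at least one third of a sum of cubes of
$2r_i+1$ non-negative numbers with sum one, and so at least
$\frac13(2r_i+1)^{-2}$. We obtain
\[
  \int_{Q_i}(\theta-w)\le\theta^3g(r_i),\qquad g(r)=\tfrac16\bigl\{1-(2r+1)^{-2}\bigr\}.
\]
As $g$ is concave and increasing, summation gives
$\theta|\calR|-\int_\calR w\le N\theta^3g(2)=\frac4{25}N\theta^3$. The choice
$\theta^2=25|\calR|/(12N)$ completes the proof.
\end{proof}

In the next two lemmas the intervals are fixed, and in regime (II) they lie in
$(0,\infty)$.

\begin{lemma}\label{Lower}
Let $a<b$ and $\kappa\in(0,1)$. Suppose that, along a sequence $\gamma\to\infty$,
the strategies and the integers $q_0\ge0$ satisfy
\begin{equation}\label{Share}
  \limsup\ A^{-1}\,\#\bigl\{n\in(q_0,q_0+A+L^2]:\ T+Ha\le M_n<T+Hb\bigr\}\le\rho .
\end{equation}
Then, with the right-hand side read as $\infty$ if $\rho=0$,
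\[
  \liminf\ \frac1{A\sqrt H}\sum_{q=q_0+1}^{q_0+A}\int_a^b\hW_\kappa(q,T+Hx)\,dx
  \ge c_*\sqrt{\kappa(b-a)^3/\rho}.
\]
\end{lemma}

\begin{proof}
By (W1), $\hW_\kappa(\lceil q\rceil,m)\ge\hW_\kappa(q,m)-1$, so we may replace the
sum by an integral over $q\in[q_0,q_0+A]$. The map $\Psi$ multiplies areas by
$\kappa$. The image of $[q_0,q_0+A]\times[T+Ha,\,T+Hb-2\Lambda/\kappa]$ contains an
axis-parallel rectangle $\calR$ with sides $\kappa H(b-a)-2\Lambda$ and
$A-H(b-a)$. Thus $|\calR|\sim\kappa AH(b-a)$.

Let $X$ consist of the points $x_n$ for the times counted in \eqref{Share},
together with a grid of mesh $\Lambda/2$ in $\calR$ through its upper right corner.
The grid has $O(AH/\Lambda^2)=o(A)$ points, so $X$ has at most $(\rho+o(1))A$
points. For $\Psi(q,m)\in\calR$ we have $w(\Psi(q,m))\le\hW_\kappa(q,m)$. Indeed,
the grid ensures $w\le\Lambda$. If $W_\kappa(q,m)\le\Lambda$ is attained at $n$,
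then $m\le M_n\le m+\Lambda/\kappa$ and $q<n\le q+L^2$, so $x_n\in X$ and (W3)
applies. The double integral over $q$ and $x$ is thus at least
$(\kappa H)^{-1}\int_\calR w$, and Lemma~\ref{Stairs} gives the result.
\end{proof}

The bound is attained by a lattice. Its points must, however, be inspected one at
a time, and the mean waiting time must be small for every single $q$. A small
irrational stretch takes care of both requirements.

\begin{lemma}\label{Upper}
Let finitely many intervals $[a_j,b_j]$, numbers $\kappa_j\in(0,1)$ and $\rho_j>0$,
and an integer $k$ with $\sum_j\rho_j<1-1/k$ be given. Put
$e_j=c_*\sqrt{\kappa_j(b_j-a_j)/\rho_j}$. For large $\gamma$ there is a $k$-guarded
strategy such that, uniformly in $q\ge0$ and $a_j\le a\le b\le b_j$,
\[
  W_{\kappa_j}(q,T+Ha)\le\tfrac95\,e_j\sqrt H,\qquad
  \int_a^bW_{\kappa_j}(q,T+Hx)\,dx\le\bigl(e_j(b-a)+o(1)\bigr)\sqrt H .
\]
\end{lemma}

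\begin{proof}
Choose $0<\alpha_j,\beta_j<3e_j/5$ such that $\alpha_j/\beta_j$ and
$\alpha_j(1-\kappa_j)/(\beta_j\kappa_j)$ are irrational. The number
$\rho_j'=\kappa_j(b_j-a_j)/(3\alpha_j\beta_j)$ tends to $\rho_j$ as
$\alpha_j,\beta_j\to3e_j/5$, so we can arrange that $\sum_j\rho_j'<1-1/k$. Fix
$\delta>0$ with $\delta<3\beta_j$ and
$\frac53\max(\alpha_j,\beta_j)+3\delta\le e_j$ for all $j$. We drop the index $j$
from $\alpha$, $\beta$ and $\kappa$.

\emph{The tiling.} The translates of $\mathcal L=[0,2)^2\setminus[1,2)^2$ by
$\{(i,i+3l):i,l\in\Z\}$ tile the plane, because its three unit squares represent
the three cosets of this lattice in $\Z^2$. Hence so do the sets
\[
  x-\sqrt H\operatorname{diag}(\alpha,\beta)\,\mathcal L,\qquad
  x\in\Gamma_j=\bigl\{\sqrt H\,(\alpha i,\ \beta(i+3l)):i,l\in\Z\bigr\}.
\]
For $z$ in the tile of $x$ we have $z\le x$, and we put $w_j(z)=|x-z|_1$. This
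periodic function is at most $3\max(\alpha,\beta)\sqrt H$, and its mean is
$\frac56(\alpha+\beta)\sqrt H$.

\emph{The schedule.} Regard each $x=(x_1,x_2)\in\Gamma_j$ with $x_1+x_2\ge0$ and
\[
  \kappa(T+Ha_j)\le x_1\le\kappa(T+Hb_j)+2\alpha\sqrt H
\]
as a request for the length $\lceil x_1/\kappa\rceil$, arriving at time
$x_1+x_2=\sqrt H\{(\alpha+\beta)i+3\beta l\}$. Here $i$ runs through
$(1+o(1))\kappa(b_j-a_j)\sqrt H/\alpha$ consecutive integers. Cut $[0,\infty)$ into
slots of length $\delta\sqrt H$. A given $i$ yields a request in a given slot if and
only if $i(\alpha+\beta)/(3\beta)$ lies, modulo one, in a certain arc of length
$\delta/(3\beta)$, and then it yields exactly one. By Weyl's theorem an irrational
rotation is equidistributed, uniformly in the arc and in the starting point. So
each slot receives $(\sum_j\rho_j'+o(1))\delta\sqrt H$ requests in total, uniformly
over the slots. Each slot contains $(1-1/k+o(1))\delta\sqrt H$ integers which are
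not multiples of $k$. We can therefore assign the requests of each slot to distinct
such integers in the slot after next. Put $M_{kn}=M_n^{T,r}$, give all remaining
times the length $0$, and finally replace $M_n$ by $\min(n,M_n)$.

\emph{The waiting time.} Let $m\in[T+Ha_j,T+Hb_j]$, and let $\Psi(q,m)$ lie in the
tile of $x$. Then $x$ is a request, and the time $n$ assigned to it satisfies
$1\le n-x_1-x_2\le3\delta\sqrt H$. Before the truncation we have
$x_1\le\kappa M_n\le x_1+1$, so $(\kappa M_n,n-\kappa M_n)\ge x\ge\Psi(q,m)$. By
(W3) and (W2),
\[
  W_{\kappa}(q,m)\le w_j(\Psi(q,m))+3\delta\sqrt H .
\]
This proves the first bound. In the coordinates of the unstretched lattice, which
contains $3\Z^2$, the path $m\mapsto\Psi(q,m)$ is a line with the irrational slope
$\alpha(1-\kappa)/(\beta\kappa)$, and the range of $m$ corresponds to a segment of
length of order $\sqrt H$. By the Kronecker--Weyl theorem, the averages of a
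periodic Riemann integrable function along segments of a fixed irrational slope
converge to its mean as the length grows, uniformly in the starting point. This
gives the second bound.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{Known}]
We use regime (I), in which $\sqrt H=L^{1/4}$. Let $f$ be the $N(0,v^2)$ density.
Substituting $T+Hx=T_p+v\sqrt Lz\pm\eta$, we find
\[
  V^\pm(q,p)=\int\hW(q,T+Hx)\,f(x-x_L^\pm)\,dx ,
\]
where $x_L^\pm\to0$ and the range of integration tends to $\R$. Divide $[-Q,Q]$
into intervals $[a_j,b_j]$ of length $\ve$. Let $\underline f_j$ and
$\overline f_j$ be the minimum and maximum of $f$ on the $j$th interval.

\emph{Lower bound.} Consider any sequence of charts in $\calC_\gamma$ with
$\gamma\to\infty$, and take $q_0$ from Proposition~\ref{Reduction}(b). Along a
subsequence, the frequencies in \eqref{Share} for the intervals $[a_j,b_j)$
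converge to numbers $\rho_j$. As there is one buffer per time point,
$\sum_j\rho_j\le1$. Bounding the supremum over $q$ from below by the average over
the block, and using Lemma~\ref{Lower} and then H\"older's inequality, we get
\[
  \liminf L^{-1/4}\sup_qR_S(q,p)\ge c_*\sqrt\kappa\,\ve^{3/2}\sum_j\underline f_j\,\rho_j^{-1/2}
  \ge c_*\sqrt\kappa\Bigl(\ve\sum_j\underline f_j^{\,2/3}\Bigr)^{3/2}.
\]

\emph{Upper bound.} Fix $k\ge3$. Apply Lemma~\ref{Upper} with $\kappa_j=\kappa$ and
with $\rho_j$ proportional to $\overline f_j^{\,2/3}$ and summing to $1-2/k$. Use
the likelihood limits. Proposition~\ref{Reduction}(a), with \eqref{Guard} for
$|x|>Q$, gives
\[
  \limsup L^{-1/4}\sup_qR_S(q,p)\le
  \frac{c_*\sqrt\kappa}{\sqrt{1-2/k}}\Bigl(\ve\sum_j\overline f_j^{\,2/3}\Bigr)^{3/2}
  +8k\int_{|x|>Q}(1+|x|)f(x)\,dx .
\]
Let $\ve\to0$, then $Q\to\infty$, and then $k\to\infty$. Both bounds tend to
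\[
  c_*\sqrt\kappa\Bigl(\int f^{2/3}\Bigr)^{3/2}
  =c_*\sqrt\kappa\,\Bigl(\frac{27\pi v^2}4\Bigr)^{1/4}=C(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Unknown}]
We use regime (II) and regard $\kappa$, $v$ and $e$ as functions of $x=1/I(p)$, so
that $\mu$ becomes $dx$. The second argument of $\hW$ in $V^\pm$ is $Lx'$, where
\begin{equation}\label{Subst}
  x'=x+\bigl(v(x)\sqrt L\,z\pm\eta\bigr)/L .
\end{equation}
Uniformly in $|z|\le z_L$ and on compact sets, $x'=x+o(1)$ and $dx'/dx=1+o(1)$.

(i) implies (ii). Divide a compact interval of values of $x$ into intervals
$[a_j,b_j]$ of length $\ve$. Let $\underline\kappa_j$ be the minimum of $\kappa$ and
$\overline e_j$ the maximum of $e$ on $[a_j,b_j]$. Take $q_0$ and the limiting
frequencies $\rho_j$, $\sum_j\rho_j\le1$, as in the preceding proof. Integrate the
bound of Proposition~\ref{Reduction}(b) over $[a_j,b_j]$ and average it over the
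block. By (W1) we may replace $\kappa(x)$ by $\underline\kappa_j$. For each $z$ we
substitute \eqref{Subst}, whose image covers $[a_j+\delta,b_j-\delta]$ for any fixed
$\delta>0$ and large $\gamma$. Applying Lemma~\ref{Lower} to this interval and
letting $\delta\to0$, we obtain from (i)
\[
  \overline e_j\,\ve\ge c_*\sqrt{\underline\kappa_j\ve^3/\rho_j},
  \qquad\text{that is,}\qquad \rho_j\ge c_*^2\,\ve\,\underline\kappa_j/\overline e_j^{\,2}.
\]
Sum over $j$, let $\ve\to0$, and let the compact interval increase to the whole
range. Since $c_*^2=25/27$, this gives (ii).

(ii) implies (i) and \eqref{Pointwise}. Fix $\delta>0$ and a compact interval
$\calJ_0$ of values of $x$. Divide a compact neighbourhood of $\calJ_0$ into
intervals $[a_j,b_j]$ of length $\ve$. Let $\kappa_j$ be the maximum of $\kappa$,
and $e_j$ the minimum of $(1+\delta)e$, over the $j$th interval and its neighbours.
Put $\rho_j=c_*^2\ve\kappa_j/e_j^2$. By (ii), $\sum_j\rho_j<1-1/k$ if $\ve$ is small
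and $k$ is large. Take the strategy of Lemma~\ref{Upper} with the likelihood limits.

Let $x\in\calJ_0$ and $x'\in[a_j,b_j]$. For large $\gamma$ we have
$\kappa(x)\le\kappa_j$ and $e_j\le(1+\delta)e(x)$. By
Proposition~\ref{Reduction}(a), (W1) and the first bound of Lemma~\ref{Upper},
\[
  R_S(q,p(x))\le\bigl(\tfrac95(1+\delta)e(x)+o(1)\bigr)\sqrt L .
\]
The second bound of that lemma and the substitution \eqref{Subst} give
\[
  \int_\calJ R_S(q,p(x))\,dx\le\Bigl((1+\delta)\int_\calJ e(x)\,dx+o(1)\Bigr)\sqrt L .
\]
Both estimates are uniform in $q$, in $x\in\calJ_0$ and in the intervals
$\calJ\subset\calJ_0$. A diagonal choice, in which $\delta$ decreases to $0$ and
$\calJ_0$ increases to the whole range slowly enough as $\gamma\to\infty$, yields
the required charts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Monotone}]
We use regime (II) and take $q_0$ from Proposition~\ref{Reduction}(b). The
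non-decreasing integer sequence $\min(M_n,\lceil2T_p\rceil)$ has $O(L)$ jumps. As
$A\gg L^2$, it is equal to a constant $M$ on $(q,q+2T_p]$ for some integer
$q\in[q_0,q_0+A]$. Write $m(z)=T_p+v\sqrt Lz-\eta$ for $|z|\le z_L$, so that
$m(z)+\Lambda\le2T_p$. By the definition of the waiting time,
$\hW(q,m(z))=\Lambda$ if $m(z)>M$, and
$\hW(q,m(z))\ge\min\{\Lambda,\kappa(M-m(z))\}$ otherwise.

If $M<m(z_L/2)$, then
\[
  V^-(q,p)\ge\Lambda\,\phi(z_L/2+1)=L^{3/5-1/32-o(1)}\gg\sqrt{L\log L}.
\]
If $M\ge m(z_L/2)$, the range $z\le0$ contributes at least
$(\frac12-o(1))\,\kappa v\sqrt L\,z_L/2$ to $V^-(q,p)$. In both cases
Proposition~\ref{Reduction}(b) gives the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Local}]
By the functional central limit theorem for bounded independent arrays,
\[
  X_N(t)=N^{-1/2}\sum_{1\le i\le Nt}\Bigl(Z_i-\frac12-\frac\Delta{2\sqrt N}\Bigr)
\]
converges weakly to $X$ in $D[0,1]$. The chart signals at time $n$ if and only if
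the increment of $X_N$ over the buffer exceeds $b$. Let $0\le s<n'\le N$ with
$n'-s\ge2r$, and put $i=\lfloor(n'-s)/r\rfloor-1\le r-1$. The time $n\in(n'-r,n']$
with $n\bmod r=i$ has $M_n=ri$, and its buffer starts in $(s,s+2r)$. Thus every
interval of length at least $2r$ contains an inspected buffer whose end points
differ from its own by less than $2r=o(N)$. As $X$ is continuous, the largest
inspected increment up to time $Nt$, $0<t\le1$, converges in distribution to
$Y(t)=\max_{s\le u\le t}\{X(u)-X(s)\}$. By the strong Markov property, the process
$X(t)-\min_{s\le t}X(s)$ exceeds $b$ immediately after first reaching it. Hence
$\PP(Y(t)=b)\le\PP(\tau=t)$, and $\PP(S\le Nt)\to\PP(\tau\le t)$ at every continuity
point $t\in(0,1)$ of the law of $\tau$.
\end{proof}

\end{document}
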